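\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Rhythms of an infinite active dendritic tree near threshold:
the excitable-wave kinetic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether a constant Poisson stimulus forces a constant firing rate
in an active dendritic tree, modeled as a Cayley tree of excitable
elements with branching number $k\ge2$ and deterministic spike duration.
On the infinite tree it does not. For every sufficiently weak stimulus,
the model is ergodic when the coupling lies below a narrow window around
$1/k$, and has time-periodic states in an interval of couplings above that
window. This holds for any backpropagation strength and any positive
recovery probability. The proof rests on a Lotka-Volterra equation for the
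competition between spike arrival times, which we show to be
asymptotically exact for weak stimulus and coupling near $1/k$. In the
same limit it gives the stationary response function, including its
amplitude and its dependence on tree size.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Dendrites with voltage-gated channels carry spikes which merge at
branching points and destroy each other in head-on collisions. A neuron
under distributed synaptic input therefore poses a many-body problem.
Gollo, Kinouchi and Copelli reduced it to a probabilistic cellular
automaton on a Cayley tree, and found in simulations a large dynamic range
and response curves with an intermediate plateau~\cite{Gollo09}.

The same authors then compared three mean-field theories of the
automaton~\cite{Gollo12}. The single-site and two-site approximations have
a transition to self-sustained activity, which a finite tree cannot
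support when spikes last exactly one time step. Their excitable-wave (EW)
approximation, which separates waves by direction of travel, removes this
transition and fits the simulations well, although it comes with no error
estimate. Later they obtained a transition by making the spike duration
random~\cite{Gollo13}. Throughout, the quantity studied is a
time-independent rate, and Ref.~\cite{Gollo12} makes clear that a rate
code is assumed. It is natural to ask whether the model itself supports
this assumption. Does a deep tree under constant drive wash out the timing
of distal activity?

Related work does not settle the question. Refractoriness produces
collective oscillations in excitable networks with
loops~\cite{Rozenblit11,Moosavi17}, and small, strongly coupled trees can
act as a single noisy oscillator~\cite{Kromer17}. The rigorous results for
excitable automata on infinite trees in Refs.~\cite{GLS,Bello23} concern
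deterministic, undriven dynamics, in which a random initial condition can
keep every site firing forever. Noisy automata with several
phases~\cite{Kimura} or with time-periodic states~\cite{Zaletel23} are
known, typically with an Ising-like or majority interaction that corrects
errors. The dendritic model has no such interaction, since one input
suffices to fire a site. Finally, there are exact equations for the local
marginals of automata on trees~\cite{Lacker25}, but they involve the law
of an entire past trajectory.

Here we show that slightly above the coupling $1/k$, and under weak drive,
a deep tree amplifies timing. The model is defined in
section~\ref{model}. In section~\ref{kinetics} we give a kinetic equation
which is exact near threshold (Theorem~\ref{kin}), and find that its
plateau is unstable at weak stimulus. We deduce that the infinite
automaton has a phase transition at nonzero stimulus, to a regime with
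time-periodic states (Theorem~\ref{main}), and describe the effect in deep
finite trees (Theorem~\ref{finite}). Section~\ref{conclusions} discusses
the scope of the results. The probabilistic estimates are proved in the
appendices.

\section{The dendritic automaton}
\label{model}

We use the model of Ref.~\cite{Gollo12} with spikes lasting one step
($p_\delta=1$) and unit time step. The root has $k+1$ daughters, other
internal sites have $k\ge2$, and the leaves are in generation $G$. An
active site becomes refractory. A refractory site becomes quiescent with
probability $p_\gamma$ per step. A quiescent site is activated,
independently, by the stimulus with probability $p_h=1-e^{-h}$, by each
active daughter with probability $p\equiv p_\lambda$, and by an active
mother with probability $\beta p$. We fix $k$, $\beta\in[0,1]$ and
$p_\gamma\in(0,1]$, on which all constants may depend, and set
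\begin{equation}
\delta=kp-1 .
\end{equation}
To probe finite trees we allow the stimulus probability at the leaves to
be a function $\ell(t)$ of time. The original model has $\ell=p_h$. We
write $F(t)$ for the probability that the root fires (is active) at time
$t$.

An equivalent construction is convenient. Attach to each space-time point
$(w,t)$ the following independent variables: a stimulus indicator; for
each neighbor $u$, a bond $u\to w$, open with probability $p$ or $\beta p$
as above; and a dead time $D(w,t)$ with
\begin{equation}
r_m\equiv\Pr(D\ge m),\qquad r_1=r_2=1,\qquad
r_m=(1-p_\gamma)^{m-2}\quad(m\ge3).
\end{equation}
Its mean is $\bar D=1+1/p_\gamma$. Site $w$ is \emph{ready} at time $t$
unless it fired at some time $t-m$, $m\ge1$, with $D(w,t-m)\ge m$. It
fires if it is ready and either has a stimulus or has an open bond from a
neighbor which fired at $t-1$.

On a finite tree with $p$, $p_h$ and $\sup\ell$ below one, these rules
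define a unique process for all $t\in\mathbb Z$. Indeed, with positive
probability two consecutive times carry no stimulus and no open bond, and
all earlier dead times expire by the end of them. Such pauses reset the
tree, and by ergodicity of the variables they occur arbitrarily far in the
past. It follows that the process is the long-time limit from any initial
state, that its probabilities depend continuously on $\ell$, and that its
law is stationary or periodic when $\ell$ is constant or periodic.

A site $n$ generations above the leaves has \emph{height} $n$, and we say
that at time $t$ it is in \emph{slot} $s=t-n$. (Similar light-cone
ordering is used for an unbranched dendrite in Ref.~\cite{Fournier}.) A
forward wave stays in its slot, whereas a backward wave advances two slots
per step. Our basic variable is $x_n(s)$, the probability that a non-root
site of height $n$ fires in slot $s$ when its subtree is detached from the
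rest of the tree.

\section{Excitable-wave kinetics}
\label{kinetics}

\subsection{Kinetic equation}

Consider two forward waves heading for a junction from different
daughters, at $p=1/k$, and put $b=\beta/k$. Suppose the first fires the
junction $m$ slots ahead of the second. The second may find the junction
refractory. It may also be stopped below the junction, because the first
wave turns into its branch with probability $b$ per step, and each step
reduces the lag by two. The probability of escaping both is given by
\begin{equation}
\label{S}
S_1=S_2=0,\qquad S_m=(1-r_m)(1-b+bS_{m-2}).
\end{equation}
Above the junction the first wave continues with probability $1/k$ per
step, at constant lag. The probability $q$ that its trail does not block
the second obeys $q=1-1/k+(1-r_m)q/k$. The total blocking probability is
thus
\begin{equation}
\label{d}
d_m=1-\frac{(k-1)S_m}{k-1+r_m},
\end{equation}
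which decays exponentially in $m$. Define
\begin{equation}
K_0=\frac{k-1}{2k},\qquad K_m=\frac{k-1}{k}\,d_m\quad(m\ge1),\qquad
C=\sum_{m\ge0}K_m .
\end{equation}
Let $\Phi_\tau$ be the flow, on bounded nonnegative sequences, of
\begin{equation}
\label{LV}
\frac{d\rho_s}{d\tau}=H+\rho_s\Bigl(\sigma-\sum_{m\ge0}K_m\rho_{s-m}\Bigr),
\qquad s\in\mathbb Z .
\end{equation}
This is a Lotka-Volterra system whose species are the slots. The variable
$\tau$ measures height in the tree.

\begin{theorem}
\label{kin}
Fix $A\ge1$ and $T>0$. Suppose that
\begin{equation}
\label{window}
|\delta|\le A\epsilon,\qquad p_h\le A\epsilon^2,\qquad
\sup_t\ell(t)\le A\epsilon ,
\end{equation}
and put $\sigma=\delta/\epsilon$, $H=p_h/\epsilon^2$. There is $M=M(A)$
such that $x_n(s)\le M\epsilon$ for small $\epsilon$. As $\epsilon\to0$,
\begin{equation}
\label{limit}
x_{n+j}/\epsilon=\Phi_{\epsilon j}(x_n/\epsilon)+o(1),
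\qquad 0\le j\le T/\epsilon ,
\end{equation}
in the supremum norm, and
\begin{equation}
\label{ends}
x_0(s)=\ell(s)+O(\epsilon^2),\qquad
F(t)=\frac{k+1}{k}\,x_{G-1}(t-G)+O(\epsilon^2).
\end{equation}
The errors are uniform in $n$, $j$, $s$, $t$, $G\ge1$ and all parameters
obeying Eq.~\eqref{window}.
\end{theorem}

The proof is in Appendix~\ref{derivation}. Uniformity in $n$ is what will
let us treat trees of arbitrary depth at fixed $\epsilon$.

\subsection{Stationary response}

For $\ell=p_h>0$, Eq.~\eqref{LV} reduces to $\rho'=H+\sigma\rho-C\rho^2$
with $\rho(0)=O(\epsilon)$. Hence
\begin{equation}
\label{response}
F=\frac{k+1}{k}\,\frac{2p_h}{\Lambda\coth(\Lambda G/2)-\delta}+o(\epsilon),
\qquad \Lambda=\sqrt{\delta^2+4Cp_h},
\end{equation}
for $G\le T/\epsilon$. If $H\ge1/A$, the scalar flow attracts $[0,M]$
uniformly to its fixed point, so Eq.~\eqref{response} holds uniformly in
all $G$.

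This allows a test of the EW approximation. A formal expansion of the
equations of Ref.~\cite{Gollo12} in the same regime gives
Eq.~\eqref{LV} with the same $K_0$, but with $r_m$ in place of $K_m$ for
$m\ge1$. Thus $C_{\rm EW}=K_0+\bar D$. For $p_\gamma=1$, the exact values
are
\begin{equation}
\label{det}
d_m=b^{\lceil m/2\rceil-1},\qquad C=K_0+\frac{2(k-1)}{k-\beta}.
\end{equation}
At $\beta=p_\gamma=1$ the two kernels differ but have the same sum, so the
EW amplitude is exact. For the \emph{standard parameters} of
Ref.~\cite{Gollo12} ($k=2$, $\beta=1$, $p_\gamma=1/2$) we find
$C\simeq2.950$, against $C_{\rm EW}=3.25$.

\subsection{Instability of the plateau}
\label{instability}

Let $\delta>0$ and $\epsilon=\delta$, so that $\sigma=1$. The constant
solution $\rho^*>0$ of Eq.~\eqref{LV} satisfies $C\rho^{*2}=\rho^*+H$.
A perturbation proportional to $e^{i\omega s}$ grows at the rate
\begin{equation}
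\label{growth}
-\rho^*\bigl[\tilde K(\omega)+H/\rho^{*2}\bigr],\qquad
\tilde K(\omega)=\sum_{m\ge0}K_m\cos m\omega .
\end{equation}
As in the clustering of competing species~\cite{Pigolotti07}, instability
requires $\tilde K$ to be negative somewhere. Here this always happens.
Since $d_1=1$,
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}(1-\cos\omega)\tilde K(\omega)\,d\omega
=K_0-\frac{K_1}{2}=0 ,
\end{equation}
while $\tilde K$ is continuous and $\tilde K(0)=C>0$. Therefore
$\kappa\equiv-\min\tilde K$ is positive, and $\kappa<C$ because $K_0>0$.
The mechanism is simple. A wave which meets another in its own slot merges
with it, at a cost of half a wave each. A wave which trails another by one
slot is lost entirely.

The ratio $H/\rho^{*2}=C-1/\rho^*$ increases from zero with $H$. The
constant solution is therefore linearly unstable exactly when
\begin{equation}
H<H_c\equiv\frac{\kappa}{(C-\kappa)^2}.
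\end{equation}

We will need the sign of $\tilde K$ at period three, where
\begin{equation}
\label{three}
\frac{k}{k-1}\tilde K(2\pi/3)
=\frac12+\sum_{i\ge1}\Bigl[d_{3i}-\frac{d_{3i-2}+d_{3i-1}}2\Bigr].
\end{equation}
For $p_\gamma=1$ this equals $-(1-b^2)/[2(1+b+b^2)]<0$. In general $S_m$
is nondecreasing, by induction in Eq.~\eqref{S}, so $d_m$ is nonincreasing
and no bracket is positive. For the standard parameters, to four decimals,
\begin{align*}
d_1,\dots,d_6&=1,\ 1,\ 0.8333,\ 0.7000,\ 0.5139,\ 0.3934,\\
d_7,\dots,d_{12}&=0.2734,\ 0.2030,\ 0.1389,\ 0.1023,\ 0.0697,\ 0.0513 .
\end{align*}
The first four brackets sum to less than $-0.51$, so again
$\tilde K(2\pi/3)<0$. Period six is more unstable for these parameters,
with $\tilde K(\pi/3)\simeq-0.056$.

\subsection{Phase transition at nonzero stimulus}

We now return to the automaton, at fixed values of its parameters.

\begin{theorem}
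\label{main}
Consider the infinite tree, with the same constant $p_h$ at every site.

(a) If $\delta<0$ and $9\bar Dp_h<\delta^2$, there is a unique stationary
law, and it attracts every initial law.

(b) For each $0<H_1<H_c$ there are $\delta_0,c>0$ with the following
property. If $0<\delta<\delta_0$ and $0\le p_h\le H_1\delta^2$, then for
some initial law the law of the process is periodic in time, and
\[
\max_tF(t)-\min_tF(t)\ge c\,\delta .
\]
\end{theorem}

For fixed small $p_h>0$, ergodicity is thus lost within $O(\sqrt{p_h})$ of
$p=1/k$. The states constructed below have $F=O(\delta)$, so their
oscillation is comparable to the rate itself.

\begin{proof}
Part (a) is proved in Appendix~\ref{disagreement}. For (b), linear
instability is not enough, because the error in Eq.~\eqref{limit} could
cancel a small perturbation. We use a shooting argument in the manner of
Wa\.zewski~\cite{Wazewski47}.

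Fix a value of $H$ in $[0,H_1]$. The rate in Eq.~\eqref{growth} is
analytic in $\omega$, negative at zero and positive on an interval. It has
finitely many zeros. For a large prime $L$ it is therefore nonzero at all
multiples of $2\pi/L$, and positive at one of them. This remains true for
nearby $H$, and the choices below can be made uniformly in a neighborhood.
Finitely many such neighborhoods cover $[0,H_1]$.

On $L$-periodic sequences the linearization $J$ at $\rho^*$ is a circulant
matrix. Its unstable and stable subspaces are orthogonal, and the constant
sequences are stable. Write $y=y^++y^-$ for this splitting. For some
$\gamma>0$, in the Euclidean norm,
\[
|e^Jy^+|\ge(1+2\gamma)|y^+|,\qquad |e^Jy^-|\le(1-2\gamma)|y^-| .
\]
Take $\ell$ to be $L$-periodic with $\ell\le2\rho^*\delta$. Put
$N=\lfloor1/\delta\rfloor$ and $y_i=x_{iN}/\delta-\rho^*$.
Theorem~\ref{kin} gives $y_{i+1}=e^Jy_i+O(|y_i|^2)+o(1)$, uniformly in $i$
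and $\ell$. Choose $\alpha<\rho^*/2$ small, and then $\delta_0$ small, so
that the two errors total at most $\gamma\alpha$ whenever
$|y_i^\pm|\le\alpha$. For such $y_i$,
\begin{equation}
\label{box}
|y_{i+1}^-|\le\alpha,\qquad\text{and}\qquad
|y_i^+|=\alpha\ \Longrightarrow\ |y_{i+1}^+|>\alpha .
\end{equation}

Let $z$ be an unstable unit vector, and take
$\ell(t)=\delta(\rho^*+\mu z_t)$ with $0\le\mu\le2\alpha$. Then
$y_0=\mu z+O(\delta)$, so $|y_0^-|\le\alpha$. Given any $I\ge1$, the
function
\[
f(\mu)=\max_{0\le i\le I}|y_i^+|
\]
is continuous. At $\mu=0$ the process is exactly stationary, so $f(0)=0$.
Also $f(2\alpha)>\alpha$. Choose $\mu$ with $f(\mu)=\alpha$. By
Eq.~\eqref{box}, $|y_i^-|\le\alpha$ for all $i\le I$, and the maximum
cannot be attained before $i=I$. Hence $|y_I^+|=\alpha$, and the largest
and smallest entries of $y_I$ differ by at least $\alpha/\sqrt L$. By
Eq.~\eqref{ends}, the tree with $G=IN+1$ has
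$\max F-\min F\ge\alpha\delta/\sqrt L$, after decreasing $\delta_0$
independently of $I$.

Now keep $\delta$ and $p_h$ fixed and let $I\to\infty$. Along a
subsequence, the laws at time zero converge on every finite set of sites.
The update is local and the leaves recede to infinity. The limit law is
therefore invariant under $L$ steps of the automaton with constant
stimulus, and it inherits the bound on the oscillation.
\end{proof}

\subsection{Weak modulation in finite trees}

The preceding proof tunes the distal input to the depth of the tree. When
period three is unstable, no tuning is needed.

\begin{theorem}
\label{finite}
Let $\delta>0$, $p_h=H\delta^2$ and $\ell(t)=\delta\,a(t)$, where $a\ge0$
is a fixed bounded sequence. Fix $0<\theta<1$.

(a) Suppose $\tilde K(2\pi/3)<0$, as holds for the standard parameters and
whenever $p_\gamma=1$. If $a$ is $3$-periodic and not constant, there are
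$H_0,T,\delta_0>0$ such that
\[
\min_tF(t)\le\theta\max_tF(t)
\]
whenever $H\le H_0$, $\delta<\delta_0$ and $G\ge T/\delta$.

(b) For any $a$ and any fixed $H>(C-2K_0)/(4K_0^2)$, there are
$T,\delta_0>0$ such that $\inf_tF(t)\ge(1-\theta)\sup_tF(t)$ whenever
$\delta<\delta_0$ and $G\ge T/\delta$.
\end{theorem}

In case (a), a distal modulation of arbitrarily small relative depth
becomes almost complete at the root.

\begin{proof}
(a) First consider Eq.~\eqref{LV} with $H=0$ on $3$-periodic sequences.
This is the May-Leonard system~\cite{May75}, and we use its classical
Lyapunov function~\cite{Hofbauer98}. Put $W=\rho_0+\rho_1+\rho_2$ and
$\Pi=27\rho_0\rho_1\rho_2/W^3$, and let $\rho^\perp$ be $\rho$ minus its
mean. Then $W'=W-E$, where
\[
E=\sum_{s=0}^2\sum_mK_m\rho_s\rho_{s-m}
=\frac{CW^2}{3}+\tilde K(2\pi/3)|\rho^\perp|^2 .
\]
Since $(\ln\rho_0\rho_1\rho_2)'=3-CW$, we obtain
\begin{equation}
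\Pi'=3\tilde K(2\pi/3)\,\Pi\,|\rho^\perp|^2/W\le0 .
\end{equation}
Moreover $K_0W^2/3\le E\le CW^2$. Take $W_->0$ small and $W_+$ large, with
$W_-<W(a)<W_+$. Then $\Phi_1$ maps the compact set
$\{\rho\ge0:W_-\le W\le W_+\}$ into $\{W_-<W<W_+\}$. Choose $\Pi_1$ with
$\Pi(a)<\Pi_1<1$, and a small $\theta'>0$. On the part of this set where
$\theta'\le\Pi\le\Pi_1$, the map $\Phi_1$ lowers $\Pi$ by at least a fixed
positive amount.

By Theorem~\ref{kin}, the nonnegative vectors $x_{iN}/\delta$, with
$N=\lfloor1/\delta\rfloor$, follow this map with an error per step that is
uniformly small when $H_0$ and $\delta_0$ are small. They therefore stay
in the compact set, reach $\Pi\le\theta'$ in a bounded number of steps,
and satisfy $\Pi\le2\theta'$ from then on. By Eq.~\eqref{limit}, the
intermediate heights then have $\Pi\le3\theta'$ and $W\ge W_-/2$. The
claim follows from $\min\rho/\max\rho\le\Pi^{1/3}$ and Eq.~\eqref{ends}.

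(b) The right side of Eq.~\eqref{LV} is nonincreasing in each
$\rho_{s-m}$, $m\ge1$. By comparison, every solution starting in $[0,M]$
obeys $V\le\rho_s\le U$, where
\[
U'=H+U[1-K_0U-(C-K_0)V],\qquad V'=H+V[1-K_0V-(C-K_0)U].
\]
Here $V(0)=0$, and $U(0)\ge M$ is so large that $U'(0)<0$. In this
competitive planar system $U$ decreases and $V$ increases to an
equilibrium. Subtracting the equilibrium equations gives
$(U-V)[1-K_0(U+V)]=0$. If $U\ne V$, then
$H=(C-2K_0)UV\le(C-2K_0)/(4K_0^2)$, contrary to assumption. All these
solutions thus converge uniformly to $\rho^*$. It remains to apply
Theorem~\ref{kin} to the last $\lfloor T/\delta\rfloor-1$ generations
below the root, with $T$ large.
\end{proof}

\section{Conclusions}
\label{conclusions}

With spikes of fixed duration a wave never returns, so a finite tree
cannot sustain its own activity, as argued in Ref.~\cite{Gollo12}. We have
shown that the infinite tree nevertheless has a phase transition. It
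occurs near $p=1/k$, which for the isotropic binary tree is the value
$1/2$ given by the two-site approximation. Unlike an absorbing-state
transition, it persists under a weak stimulus. The broken symmetry is time
translation. A rhythm arriving from arbitrarily distant generations is
maintained by refractoriness, against Poisson input at every site along
the way.

The results have limits. We have not shown that the periodic states are
attracting. The value $H_c$ is the exact threshold of linear instability,
but large oscillations may persist above it, and the full boundary of the
ergodic region remains undetermined. The amplification is also slow near
threshold. For the standard parameters and $H=0$, a period-six modulation
needs about $53/\delta$ generations to grow by a factor $e$, far more than
a real dendrite has. Whether the mechanism matters at strong coupling and
realistic depth is an open question.

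\appendix

\section{Propagation of disagreement}
\label{disagreement}

An \emph{open path} to $(w,t)$ is a self-avoiding path $u_0,\dots,u_l=w$
whose bond $u_{i-1}\to u_i$ is open at time $t-l+i$ for each $i$. It
visits $u_i$ at that time. Let $\pi(u,w)$ be the probability that the path
from $u$ to $w$ is open, with $\pi(w,w)=1$, and let $|u-w|$ be its length.
Let $\eta$ be an upper bound for the probability that a given point is
reached by an open path from a stimulus. An initial condition at time zero
is encoded by letting the active sites fire at time $0$ and the refractory
sites at time $-1$.

\begin{lemma}
\label{paths}
Site $w$ fires at time $t$ if and only if some open path to $(w,t)$ starts
at a stimulus and finds each of its sites ready. If there is an initial
condition and $t\ge1$, the path may instead start from a site active at
time zero, and must then find each later site ready.
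\end{lemma}

\begin{proof}
Along such a path the sites fire in turn. Conversely, trace the causes of
a firing backward in time. The path obtained never reverses a step, since
no site fires at two times differing by two. On a tree it is therefore
self-avoiding.
\end{proof}

We compare two copies built from the same variables, in the spirit of
disagreement percolation~\cite{Berg94}. They may differ in their initial
conditions, or in that some bonds are \emph{cut} (never used) in one copy.
Let $\varphi(w,t)$ be the probability that $w$ fires at $t$ in exactly one
copy. Let $e(w,t)$ be the probability that some open path to $(w,t)$
either starts at the initial time, or starts at a stimulus and uses a cut
bond.

\begin{lemma}
\label{compare}
We have
\begin{equation}
\label{ineq}
\varphi(w,t)\le e(w,t)+\eta\sum_u\pi(u,w)\sum_{m\ge1}r_m\,
\varphi(u,t-|u-w|-m).
\end{equation}
\end{lemma}

\begin{proof}
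Outside the event defining $e$, Lemma~\ref{paths} shows that a
disagreement requires an open path from a stimulus to $(w,t)$ through a
site $u$ which is ready at time $t_u=t-|u-w|$ in exactly one copy. The
bonds and stimuli of all such paths are attached to points $(u',t')$ with
$t'+|u'-w|=t$. The readiness of $u$ at $t_u$ depends only on points with
$t'+|u'-u|\le t_u-1$, and these satisfy $t'+|u'-w|<t$. The two requirements
are thus independent.

The parts of the path before and after $u$ use disjoint variables, so the
first requirement has probability at most $\eta\pi(u,w)$. The second needs
a firing disagreement at some $(u,t_u-m)$ together with the independent
event $D(u,t_u-m)\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Every path first climbs and then descends. Hence
\[
\sum_{u:|u-w|=l}\pi(u,w)\le\chi_l\equiv
\frac{k+1}{k}\sum_{i=0}^l(\beta p)^i(kp)^{l-i}.
\]
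For $\delta<0$ we have $\chi\equiv\sum_l\chi_l\le3/|\delta|$. For two
initial conditions, $e(w,t)\le\chi_t\to0$, and we may take $\eta=p_h\chi$.
By Eq.~\eqref{ineq} and dominated convergence,
$\bar\varphi=\limsup_t\sup_w\varphi(w,t)$ satisfies
$\bar\varphi\le p_h\chi^2\bar D\bar\varphi$, so it vanishes. The
probability of a readiness disagreement then tends to zero as well. The
copies thus agree on any finite set with probability tending to one. A
stationary law exists by compactness, and the claim follows.
\end{proof}

From now on the tree is finite and Eq.~\eqref{window} holds. Constants in
$O(\cdot)$ may depend on $A$. Those in $O_R(\cdot)$ may also depend on an
integer $R\ge1$, and $\epsilon$ is taken small in terms of $R$.

Let $Z_v(s)$ indicate that an open path climbs from a stimulus to $v$ in
slot $s$. It depends only on variables of slot $s$ in the subtree of $v$.
Its largest mean $\zeta_n$ at height $n<G$ obeys $\zeta_0\le A\epsilon$ and
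\[
\zeta_{n+1}\le p_h+1-(1-p\zeta_n)^k .
\]
At $\zeta_n=M\epsilon$ the right side is at most
$M\epsilon+(A+AM-K_0M^2)\epsilon^2+O(\epsilon^3)$. For a large $M$,
induction and Lemma~\ref{paths} give
\begin{equation}
x_n(s)\le\zeta_n\le M\epsilon .
\end{equation}
At the root the mean of $Z$ is at most $2M\epsilon$. Summing over the
length of the descent, we can take $\eta=2M\epsilon/(1-\beta p)$. In
particular, a site fails to be ready with probability at most
$\eta\bar D=O(\epsilon)$.

\begin{lemma}
\label{cut}
In the full tree or in a detached subtree, cut the backward bonds into all
sites $R$ generations below the top. At any given time, this changes
whether the top fires with probability $O(\epsilon^2)$. The constant does
not depend on $R$ or on the height.
\end{lemma}

\begin{proof}
Let $\varphi_j$ and $e_j$ be the suprema over all times and all sites $j$
generations below the top. A path which descends through a cut bond cannot
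climb again. Thus $e_j=0$ for $j<R$, and $e_j\le\eta(\beta p)^{j-R}$
otherwise. Put $Q=\max(1,kp)$, and take $\epsilon$ so small that $Q\le1.1$
and $Q^R\le2$. Then $\beta p\le0.55$, and Eq.~\eqref{ineq} gives
\begin{equation}
\label{layers}
\varphi_j\le e_j+O(\epsilon)\sum_{i=0}^j0.55^{\,j-i}
\sum_{l\ge i}Q^{l-i}\varphi_l .
\end{equation}
Let $\lambda_j=(3/4)^{\max(j-R,0)}$. We have
$\sum_{l\ge i}Q^{l-i}\lambda_l=O(R)\lambda_i$ and
$\sum_{i\le j}0.55^{\,j-i}\lambda_i=O(1)\lambda_j$. Hence
$\|\varphi\|=\max_j\varphi_j/\lambda_j$ obeys
$\|\varphi\|\le\eta+O(R\epsilon)\|\varphi\|$, and so
$\varphi_l\le2\eta\lambda_l$. Insert this in Eq.~\eqref{layers} for the
terms with $l\ge R$ only. The result is
\[
\max_{j<R}\varphi_j\le O(R\epsilon)\max_{j<R}\varphi_j+O(\epsilon^2),
\]
which proves the lemma.
\end{proof}

\section{Derivation of the kinetic equation}
\label{derivation}

Write $x=x_n$. The main step in the proof of Theorem~\ref{kin} is the
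estimate
\begin{equation}
\label{block}
x_{n+R}(s)=x(s)+R\Bigl[p_h+\delta\,x(s)-x(s)\sum_{m\ge0}K_mx(s-m)\Bigr]
+O(\epsilon^2)+O_R(\epsilon^3).
\end{equation}
The bracket is of order $\epsilon^2$, so it is essential that the first
error does not grow with $R$.

\emph{Reduction to a finite block.} Take a detached subtree whose top $v$
has height $n+R$. Call its $k^R$ sites of height $n$ \emph{ports}, and the
sites above them the \emph{block}. Cut the backward bonds into the ports,
at a cost $O(\epsilon^2)$ by Lemma~\ref{cut}. The firing indicators
$X_c(s)$ of different ports $c$ now form independent processes, which are
also independent of the block variables. They have mean $x(s)$ and satisfy
$X_c(s)\le Z_c(s)$. The $Z_c(s)$ are independent over both $c$ and $s$.
Firing in slot $s$ depends only on variables of slots up to $s$, and
readiness in slot $s$ only on earlier slots.

An \emph{input} is a port spike or a stimulus in the block. Site $v$ fires
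in slot $s$ exactly when some input of that slot has an open path to $v$
whose block sites are ready. We apply inclusion-exclusion to these
finitely many events. Triple intersections, and pairs involving a
stimulus, contribute $O_R(\epsilon^3)$. The event that some block site is
not ready has probability $O_R(\epsilon)$ and is independent of the
variables of slot $s$. We may therefore ignore it, at a cost
$O_R(\epsilon^3)$, in the terms with one stimulus or two ports.

The stimulus terms give $p_h\sum_{i<R}(kp)^i=Rp_h+O_R(\epsilon^3)$. For
$1\le j\le R$, the number of ordered pairs of distinct ports whose
junction has height $n+j$ is
\begin{equation}
\label{pairs}
(1-1/k)\,k^{R+j},
\end{equation}
and their two paths contain $R+j$ bonds in all. The unordered pairs thus
give $RK_0x(s)^2+O_R(\epsilon^3)$. Let $B_c$ be the event that some block
site on the path from $c$ to $v$ is not ready in slot $s$. Since
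$(kp)^R=1+R\delta+O_R(\epsilon^2)$, we arrive at
\begin{align}
\label{incl}
x_{n+R}(s)={}&x(s)+R\bigl[p_h+\delta\,x(s)-K_0x(s)^2\bigr]\nonumber\\
&-p^R\sum_c\Pr[X_c(s)=1,\,B_c]+O(\epsilon^2)+O_R(\epsilon^3).
\end{align}

\emph{Blocking is due to one earlier wave.} Let $B_c^{c',m}$ be the event
that $B_c$ would occur if the only input ever were a spike of port $c'$ in
slot $s-m$. It depends only on block variables. We claim that
\begin{equation}
\label{single}
\Pr[X_c(s)=1,\,B_c]=\sum_{c'}\sum_{m\ge1}
\langle X_c(s)X_{c'}(s-m)\rangle\Pr(B_c^{c',m})+O_R(\epsilon^3).
\end{equation}
An input in slot $s'$ can cause firings in the block only in slots
$s',\dots,s'+2R$. Let $D^*$ be the largest dead time attached to the block
in these slots, and call $[s',s'+2R+D^*]$ the \emph{span} of the input.
All firing and refractoriness caused by the input lie in its span.

Consider only inputs in slots before $s$, and call one \emph{recent} if
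its span contains $s$. Let $Y$ count the recent stimuli, plus the ordered
pairs of distinct inputs whose spans intersect and whose first member is
recent. Then
\begin{equation}
\label{Y}
\Bigl|\mathbf 1_{B_c}-\sum_{c',m}X_{c'}(s-m)\mathbf 1_{B_c^{c',m}}\Bigr|
\le Y .
\end{equation}
Indeed, with no recent input both terms vanish. With one recent input and
$Y=0$, that input is a port spike, it finds the block at rest, and no
other input follows before slot $s$. The two terms then agree. With one
recent input and $Y\ge1$, they differ by at most one. With $i\ge2$ recent
inputs, they differ by at most $i\le i(i-1)\le Y$.

The inputs are independent of the spans and are dominated by independent
indicators, of mean $O(\epsilon)$ for ports and $O(\epsilon^2)$ for
stimuli. A pair in slots $s-m$ and $s-m'$ is counted only if the first
span has length at least $m$ and the second at least $m'-m$. Span lengths
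have exponential tails, so by the Cauchy-Schwarz inequality these
probabilities are summable over $m,m'\ge1$. Hence
$\langle Y\rangle=O_R(\epsilon^2)$. Finally, $Y$ is independent of
$Z_c(s)$. Multiplying Eq.~\eqref{Y} by $X_c(s)\le Z_c(s)$ and averaging
proves Eq.~\eqref{single}.

\emph{The two-wave sum.} For $c'=c$ we have
$\langle X_c(s)X_c(s-m)\rangle\le M^2\epsilon^2$ and
$\Pr(B_c^{c,m})\le r_m\sum_{i\ge1}p^i$. Since $(kp)^R\le2$, these terms
contribute $O(\epsilon^2)$ to Eq.~\eqref{incl}, with no dependence on $R$.
The correlations within one spike train are therefore not needed.

For $c'\ne c$ the average equals $x(s)x(s-m)$. If the junction has height
$n+j$, the earlier wave reaches it with probability $p^j$. Let $d_m^{(j)}$
be the conditional probability, evaluated at $p=1/k$, that it then blocks
the path of $c$. Replacing $p$ by $1/k$ changes these probabilities by
$O_R(\epsilon)$ in total over $m$. This is because at most $R$ bonds are
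involved, and for each configuration of them the sum over $m$ is at most
$R\bar D$.

The quantity $d_m^{(j)}$ describes the experiment which led to
Eq.~\eqref{d}, restricted to $j-1$ sites below the junction and $R-j$
above. An omitted site, if reached, blocks $\bar D$ slots on average.
Therefore
\[
\sum_{m\ge1}\bigl|d_m-d_m^{(j)}\bigr|\le
\bar D\Bigl(\sum_{i\ge j}b^i+\sum_{i>R-j}k^{-i}\Bigr),
\]
and the sum of the right side over $j$ is bounded independently of $R$.
By Eq.~\eqref{pairs}, the blocking term in Eq.~\eqref{incl} equals
\[
\frac{k-1}{k}\sum_{j=1}^R\sum_{m\ge1}d_m^{(j)}x(s)x(s-m)
=R\,x(s)\sum_{m\ge1}K_mx(s-m)+O(\epsilon^2),
\]
up to $O(\epsilon^2)+O_R(\epsilon^3)$. This proves Eq.~\eqref{block}.

\emph{Passage to the limit.} Divided by $\epsilon$, Eq.~\eqref{block} is
an Euler step of length $R\epsilon$ for Eq.~\eqref{LV}, with error
$R\epsilon\,[O(1/R)+O_R(\epsilon)]$. The vector field is Lipschitz on
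bounded sets in the supremum norm. Its nonnegative solutions stay bounded,
because $\rho_s'\le H+\sigma\rho_s-K_0\rho_s^2$. Gronwall's inequality
bounds the error in Eq.~\eqref{limit} by a constant, depending on $A$ and
$T$, times $1/R+O_R(\epsilon)$. An incomplete last block adds
$O_R(\epsilon)$, by Eq.~\eqref{block} with a smaller $R$. Letting first
$\epsilon\to0$ and then $R\to\infty$ proves Eq.~\eqref{limit}.

It remains to check Eq.~\eqref{ends}. A detached leaf is ready with
probability $1-O(\epsilon)$, independently of its current stimulus. This
gives the first formula. For the root, apply Lemma~\ref{cut} with $R=1$.
Its own stimulus, simultaneous inputs, and inputs which find it not ready
each have probability $O(\epsilon^2)$, as above. What remains is
$(k+1)p\,x_{G-1}(t-G)$, which gives the second formula. \qed

\end{document}
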